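# A Limit to Grouping and Collapsing in the Gibbs Sampler With Applications to Normal Data Without Complete Cases

Claude

*Autonomous unpublished manuscript*

This article gives lower bounds for Gibbs samplers that impute missing multivariate normal data. The prior is flat in the mean and proper inverse Wishart in the covariance matrix, and every variable and every case has an observed value. If no case is complete, standard data augmentation is not geometrically ergodic, whatever the missing data patterns and the observed values. Collapsing the parameters and grouping the cases do not cure this, as long as no group holds all the cases that share a minimal set of missing variables. For all these samplers, the largest lag-$t$ covariance of bounded functions lies between $\exp(-C\sqrt t)$ and a negative power of $t$. When the minimal sets are disjoint, as in file matching and three-form designs, its exact order is $t^{-\kappa/2}(\log t)^h$, with explicit exponents common to all the samplers. Collapsing the mean alone always restores a geometric rate.

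KEY WORDS: Data augmentation; Geometric ergodicity; Missing data; Multiple imputation; Polynomial convergence; Predictive distribution.

## 1. INTRODUCTION

Data augmentation (DA; Tanner and Wong 1987) under a multivariate normal model is a standard way to produce multiple imputations (Schafer 1997). Liu (1994) proposed integrating the parameters out and redrawing each case from its predictive distribution. He compared this *predictive update* sampler with DA on the data of Murray (1977) by fitting geometric curves to their autocovariances, and he recommended grouping or collapsing wherever it is feasible. How much can these devices achieve?

We show that on a natural class of normal problems they cannot even change the order of convergence. The class consists of the data sets in which every case lacks at least one value, as happens by design in file matching (Rubin 1986) and split questionnaires (Raghunathan and Grizzle 1995). Take a flat prior on the mean and a proper inverse Wishart prior on the covariance matrix. Then DA fails to be geometrically ergodic on *every* such data set for which the posterior is proper. So does the predictive update sampler if each minimal pattern of missing variables occurs at least twice, and so do its grouped versions under the analogous condition. For disjoint minimal patterns we find the common polynomial rate up to a constant factor.

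The closest work known to us is that of Li, Qin, and Jones (2024) on multivariate regression with normal mixture errors. They gave conditions for geometric ergodicity when the missingness is monotone and no imputation is needed. For the sampler that imputes, they gave conditions for Harris ergodicity only. Mak and Hobert (2026) proved that grouped and collapsed samplers inherit a spectral gap from the full Gibbs sampler; our comparison runs in the opposite direction. The loss of geometric ergodicity through random walk behavior in the tails was studied by Jarner and Tweedie (2003) and, for Gibbs samplers in hierarchical models with heavy-tailed errors, by Papaspiliopoulos and Roberts (2008). Here the errors are normal, and the missing data patterns create that behavior.

Section 2 describes the model and the samplers, and Section 3 gives examples. Section 4 states the two main theorems, and Section 5 gives a scheme that escapes them. All proofs are in the Appendix.

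## 2. NORMAL DATA WITH MISSING VALUES

Let $x_1,\dots,x_n$ be iid $\mathcal N_p(\mu,\Sigma)$, and put $\theta=(\mu,\Sigma)$ and $K=\Sigma^{-1}$. The prior is
$$\pi(\mu,\Sigma)\propto|\Sigma|^{-(\nu+p+1)/2}\exp\{-\tfrac12\operatorname{tr}(\Psi K)\},\qquad \Psi\succ0,\quad \nu>p-1. \tag{1}$$
The *pattern* of case $i$ is its set $M_i$ of missing variables, and $O_i$ is the complementary set. Missingness is ignorable. Throughout, some value is missing, every case has an observed value, and every variable is observed in some case. The last condition is needed for a proper posterior, and Lemma 1 shows that it suffices.

Write $x_i=y_i+z_i$, where the observed part $y_i$ and the missing part $z_i$ are padded with zeros. Stacking the rows gives $X=Y+Z$. From now on all distributions are conditional on $Y$. With
$$N=\nu+n-1,\qquad S=\Psi+\sum_i(x_i-\bar x)(x_i-\bar x)^T,$$
the posterior is given by
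$$\pi(Z)\propto|S|^{-N/2},\qquad K\mid Z\sim W_p(N,S^{-1}),\qquad \mu\mid K,Z\sim\mathcal N_p(\bar x,\Sigma/n). \tag{2}$$

### 2.1 The Samplers

Standard DA draws $\theta$ given $Z$ and then $Z$ given $\theta$. A *grouped predictive update* is specified by sets $B_1,\dots,B_d$ of incomplete cases whose union contains every incomplete case. With $\theta$ collapsed, one iteration draws $Z_{B_l}$ from $\pi(Z_{B_l}\mid Z_{B_l^c})$ for $l=1,\dots,d$. Groups of size one give Liu's sampler. The groups may overlap, and putting a case in all of them amounts to collapsing its missing values too.

A pattern is *minimal* if it contains no other pattern in the data. A set $J$ of cases is *covering* if it includes a case with each minimal pattern. By a *covered scheme* we mean standard DA, or a grouped predictive update in which every $B_l^c$ is covering.

Thus Liu's sampler is covered if every minimal pattern occurs at least twice. If every minimal pattern occurs more than $b$ times, all groupings with groups of size at most $b$ are covered. If some case is complete, all groupings are covered.

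### 2.2 Measuring Convergence

For a stationary chain $Z^{(0)},Z^{(1)},\dots$, define
$$\alpha(t)=\sup_{|f|\le1,\ |g|\le1}\operatorname{cov}\{g(Z^{(0)}),f(Z^{(t)})\}.$$
Let $\mathbf Ff(Z)=E\{f(Z^{(1)})\mid Z^{(0)}=Z\}$, and let $\mathbf F_0$ be the restriction of $\mathbf F$ to the functions in $L^2(\pi)$ with mean 0. Then $\alpha(t)\le\|\mathbf F_0^t\|$. Geometric ergodicity in total variation also implies that $\alpha(t)$ decays exponentially, whether or not the chain is reversible (Nummelin and Tuominen 1982).

The letters $c$ and $C$ denote positive constants that may depend on the data, the prior, and the scheme. We write $a\asymp b$ when $cb\le a\le Cb$.

## 3. SOME EXAMPLES

The polynomial rates in this section are instances of Theorem 2.

### 3.1 Two Bivariate Observations

Take $\Psi=I$ and the two cases $(z_1,0)$ and $(0,z_2)$, where the zeros are observed. Then $\pi(z_1,z_2)\propto(2+z_1^2+z_2^2)^{-(\nu+1)/2}$, and DA has $\alpha(t)\asymp t^{-(\nu-1)/2}$.

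Informally, suppose that both imputed values are of a large order $\beta$. The next draw of $\theta$ describes a long thin ellipse around the line through the two points. The next imputations fall where this ellipse crosses the axes, at a distance of order 1 from their old positions. The chain therefore needs about $\beta^2$ steps to return.

The predictive update is not covered here, because each pattern occurs once. Its steps have the form $z_1^2=(2+z_2^2)\chi_1^2/\chi^2_\nu$. Since $E(\chi_1^2/\chi_\nu^2)^a<1$ for small $a>0$, a small power of $|z|$ gives a geometric drift condition, and the chain is geometrically ergodic. So the covering condition cannot simply be dropped.

### 3.2 Murray's Data

Murray's data consist of four complete cases $(\pm1,\pm1)$, four cases that lack the first variable, and four that lack the second. With the mean known to be 0 and Jeffreys's prior, both of Liu's chains converge geometrically, as he assumed (see the Comment ending the Appendix).

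Now let the eight incomplete cases have their own unknown mean, with a flat prior. The complete cases then contribute exactly the prior (1), with $\nu=4$ and $\Psi=4I$. Both DA and the predictive update have
$$\alpha(t)\asymp t^{-9/2}.$$
So does every grouping in which no group holds all four cases of one pattern.

### 3.3 Planned Missingness

In file matching, $m_1$ cases lack one block of $p_1$ variables and $m_2$ cases lack a disjoint block of $p_2$ variables. Every covered scheme has $\alpha(t)\asymp t^{-\kappa/2}$ with
$$\kappa=\nu+m_1+m_2-1-p_1-p_2 .$$
Adding any number of cases that lack both blocks leaves $\kappa$ unchanged. In a three-form design, each of the $n$ cases lacks exactly one of three disjoint blocks, all three forms occur, and $\kappa=2(\nu+n-1)-p_1-p_2-p_3$.

Logarithms can also appear. Let $p=3$, with $m_1$ cases of pattern $\{1,2\}$, $m_2$ cases of pattern $\{3\}$, and one case of pattern $\{1,3\}$. Then every covered scheme has $\alpha(t)\asymp t^{-(\nu+m_1+m_2-3)/2}\log t$.

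## 4. LOWER BOUNDS AND EXACT RATES

*Theorem 1.* In the model of Section 2, suppose that no case is complete, and let $0<a<(\nu-p+1)/2$. For every covered scheme there is a constant $C$ such that
$$\exp(-C\sqrt t)\le\alpha(t)\le Ct^{-a}\qquad(t\ge2).$$
In particular, the scheme is not geometrically ergodic, and $\mathbf F_0$ has norm and spectral radius 1.

Suppose next that no case is complete and that the minimal patterns $A_1,\dots,A_k$ are pairwise disjoint. The other patterns are unrestricted. For a nonempty set $T$ of variables, let $n(T)$ be the number of cases that observe at least one variable of $T$, and put
$$\epsilon(T)=\nu+n(T)-|T|,\qquad \kappa_l=\min_{\emptyset\ne T\subseteq A_l}\epsilon(T).$$
Let $h_l+1$ be the largest number of sets in a strictly increasing chain of minimizers within $A_l$. Define
$$\kappa=\sum_{l=1}^k\kappa_l-(\nu+k-1),\qquad h=\sum_{l=1}^kh_l. \tag{3}$$

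*Theorem 2.* In the model of Section 2, suppose that no case is complete and that the minimal patterns are pairwise disjoint. Then $\kappa>0$, and every covered scheme satisfies
$$\alpha(t)\asymp t^{-\kappa/2}(\log t)^h\qquad(t\ge2).$$

Among covered schemes, then, grouping and collapsing affect only the constant, as do the observed values and $\Psi$. Both theorems concern a fixed data set. When every variable is observed often, $\kappa$ is large, and the theorems do not imply that a run started near the mode will look slow. For overlapping minimal patterns, we have not determined where $\alpha(t)$ lies between the bounds of Theorem 1. Schemes that split the missing values of a case, such as chained equations, are not treated here.

## 5. COLLAPSING THE MEAN ALONE

Let $H_i$ be $(\Sigma_{O_i})^{-1}$ padded with zeros, and let $H=\sum_iH_i$. Consider the following iteration.

1. Draw $\Sigma$ given $Z$, as in (2).
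2. Draw $\mu$ from $\mathcal N_p(H^{-1}\sum_iH_iy_i,\ H^{-1})$, its distribution given $\Sigma$ alone.
3. Draw $Z$ given $(\mu,\Sigma)$.

This is the two-component Gibbs sampler for $(\Sigma,Z)$, and it differs from DA only in Step 2. The device is not new: it parallels the ECME algorithm of Liu and Rubin (1994) and the blocking of Chib and Carlin (1999).

*Theorem 3.* In the model of Section 2, this sampler has $\|\mathbf F_0\|<1$ for all patterns and observed values. If some case is complete, every covered scheme also has $\|\mathbf F_0\|<1$.

The second statement shows that the assumption of no complete case in Theorem 1 is necessary.

## APPENDIX: MATHEMATICAL PROOFS

For $f=f(Z)$ in $L^2(\pi)$, put $\mathcal E(f)=E\operatorname{var}(f\mid\theta)$. A set of variables used as a subscript on a $p\times p$ matrix denotes a principal submatrix. We use four standard facts.

* **(F1)** If $(\mu,Z)$ is jointly normal and $\operatorname{cov}(\mu\mid Z)\succeq\gamma\operatorname{cov}(\mu)$, then $E\operatorname{var}\{f(Z)\mid\mu\}\ge\gamma\operatorname{var}f(Z)$. This holds because the maximal correlation of normal vectors is their first canonical correlation (Kolmogorov and Rozanov 1960).
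* **(F2)** If $z$ is normal with covariance $\Lambda$ and $f$ is bounded and locally Lipschitz, then $\operatorname{var}f(z)\le E(\nabla f^T\Lambda\nabla f)$. This is the Gaussian Poincaré inequality.
* **(F3)** For independent $z_i$, $\operatorname{var}f(Z)\le\sum_iE\operatorname{var}(f\mid Z_{[-i]})$. This is the Efron–Stein inequality.
* **(F4)** If $W\sim W_m(N,\Lambda)$ and $v\ne0$, then $v^TWv/v^T\Lambda v\sim\chi^2_N$ and $v^T\Lambda^{-1}v/v^TW^{-1}v\sim\chi^2_{N-m+1}$.

For a set $J$ of cases, let $\bar x_J$ be their mean and let $S_J=\Psi+\sum_{i\in J}(x_i-\bar x_J)(x_i-\bar x_J)^T$. Because $Y$ is fixed and $\Psi\succ0$,
$$w^TS_Jw\asymp|w|^2+\min_{u\in\mathbb R}|Z_Jw-u\mathbf 1|^2 \tag{A.1}$$
uniformly in $w$ and $Z_J$. For any matrix $Z$, define
$$q(Z)=\mathbf 1^T(I+ZZ^T)^{-1}\mathbf 1=\min_w\{|w|^2+|\mathbf 1-Zw|^2\}.$$
Evaluate the determinant of
$$\begin{pmatrix}|J|&\mathbf 1^TZ_J\\ Z_J^T\mathbf 1&I+Z_J^TZ_J\end{pmatrix}$$
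by each of its two Schur complements. With (A.1), this gives
$$|S_J|\asymp|I+Z_J^TZ_J|\,q(Z_J). \tag{A.2}$$
The same formula holds for $(S_J)_O$ when only the columns $O$ of $Z_J$ are kept.

The first lemma combines the passage from a drift condition to a Poincaré inequality (Bakry, Barthe, Cattiaux, and Guillin 2008; Taghvaei and Mehta 2022) with the perturbation argument of Holley and Stroock (1987).

*Lemma 1.* Let $\Phi\succ0$ and $N>r+p-1$. Let $\mathcal A$ be an affine space of $r\times p$ matrices containing a point $U_0$ with $\operatorname{tr}(U_0\Phi^{-1}U_0^T)\le\ell$. Then
$$\rho(K,U)=|K|^{(N-p-1)/2}\exp[-\tfrac12\operatorname{tr}\{K(\Phi+U^TU)\}],\qquad K\succ0,\ U\in\mathcal A,$$
is integrable. Under the resulting distribution,
$$\operatorname{var}f(U)\le C\,E\operatorname{var}\{f(U)\mid K\},$$
where $C$ depends only on $N,p,r,\ell$.

*Proof:* A linear change of variables makes $\Phi=I$. Suppose first that $U_0=0$, and let $\mathcal A$ have codimension $m$. Fischer's determinant inequality gives
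$$\int_{\mathcal A}\exp\{-\tfrac12\operatorname{tr}(UKU^T)\}\,dU\le C|K|^{-r/2}\|K\|^{m/2}.$$
Hence $\rho$ is integrable, because $N-r>p-1$.

Let $P$ be the reversible kernel $U\to K\to U'$, and let $U_j$ denote column $j$ of $U$. By (F4), given $U$, $\Sigma_{jj}$ is distributed as $(1+|U_j|^2)/\chi^2_{N-p+1}$. Given $K$, the matrix $U'$ has iid $\mathcal N_p(0,\Sigma)$ rows, conditioned on $U'\in\mathcal A$. So $U'_j$ is centered normal with covariance at most $\Sigma_{jj}I_r$. For small $a\in(0,1)$, the function $V(U)=\sum_j(1+|U_j|^2)^a$ therefore satisfies
$$PV\le p+\lambda V,\qquad \lambda=E(\chi_r^2)^a\,E(\chi^2_{N-p+1})^{-a}.$$
At $a=0$, $\lambda$ equals 1 and has negative derivative, since $r<N-p+1$. Fix $a$ so that $\lambda<1$.

Let $B=\{V\le2p/(1-\lambda)\}$. Since $V\ge p$, we have $PV/V\le(1+\lambda)/2+1_B$. Reversibility and the inequality
$$2g(U)g(U')\le g(U)^2V(U')/V(U)+g(U')^2V(U)/V(U')$$
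give $\langle g,Pg\rangle\le E(g^2PV/V)$. Thus
$$\tfrac12(1-\lambda)Eg^2\le\langle g,(I-P)g\rangle+E(g^21_B).$$

On $B$ we have $I\preceq I+U^TU\preceq b_0I$, with $b_0=b_0(N,p,r)$. There the density of $K$ given $U$ is at least $\varepsilon=b_0^{-Np/2}$ times the $W_p(N,I/b_0)$ density. So $P(U,\cdot)\ge\varepsilon Q$ on $B$ for some probability measure $Q$. For $g=f-\int f\,dQ$, Jensen's inequality yields
$$E(g^21_B)\le\varepsilon^{-1}E\{f(U)-f(U')\}^2=2\varepsilon^{-1}\langle f,(I-P)f\rangle .$$
Since $\langle f,(I-P)f\rangle=E\operatorname{var}(f\mid K)$, this settles the case $U_0=0$.

In general, write $U=U_0+U_1$, and let $\rho_0(K,U_1)$ be the function just treated. With $b=2+2\ell$, each of $I+U^TU$ and $I+U_1^TU_1$ is at most $b$ times the other. Consequently,
$$c\,\rho_0(bK,U_1)\le\rho(K,U)\le C\rho_0(K/b,U_1).$$
Up to a common normalization, the two sides of the claimed inequality are $\inf_{u\in\mathbb R}\int(f-u)^2\rho$ and $\inf_g\int\{f-g(K)\}^2\rho$. Both are monotone in $\rho$, and rescaling $K$ multiplies each by a constant. So the inequality passes from $\rho_0$ to $\rho$. ∎

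Apply Lemma 1 with $\Phi=\Psi$ and with $U$ consisting of $n-1$ orthonormal contrasts of the rows of $X$. The map $Z\mapsto U$ is injective, because every variable is observed somewhere. Hence the posterior is proper, and
$$\operatorname{var}f\le C\,E\operatorname{var}(f\mid\Sigma). \tag{A.3}$$

*Lemma 2.* Let $J$ be covering. For every $Z_J$, each case $i\notin J$ has a completion $x_i^*$ with $|S_J^{-1/2}(x_i^*-\bar x_J)|\le C$. Moreover, $E\operatorname{var}(f\mid Z_J)\le C\mathcal E(f)$ for all $f\in L^2(\pi)$.

*Proof:* Choose $i'\in J$ with $M_{i'}\subseteq M_i$, and put $x_i^*=y_i+z_{i'}$. Then
$$x_i^*-\bar x_J=(x_{i'}-\bar x_J)+(y_i-y_{i'}).$$
After multiplication by $S_J^{-1/2}$, the first term has length at most 1. The second is bounded because $S_J\succeq\Psi$.

For the second claim we may assume that $J^c$ is nonempty. We have $S=S_J+U^TU$, where
$$U=(I-\mathbf 1\mathbf 1^T/n)^{1/2}(X_{J^c}-\mathbf 1\bar x_J^T)$$
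has $n-|J|\le n-1$ rows. The first factor is an invertible contraction. Conditionally on $Z_J$, Lemma 1 therefore applies with $\Phi=S_J$ and with $\ell$ independent of $Z_J$. This gives
$$E\operatorname{var}(f\mid Z_J)\le C\,E\operatorname{var}(f\mid\Sigma,Z_J).$$
Given $(\Sigma,Z_J)$, the pair $(\mu,Z_{J^c})$ is normal. Also $\operatorname{cov}(\mu\mid\Sigma,Z_J)\preceq\Sigma$, while $\operatorname{cov}(\mu\mid\Sigma,Z)=\Sigma/n$. By (F1),
$$E\operatorname{var}(f\mid\Sigma,Z_J)\le nE\operatorname{var}(f\mid\theta,Z_J)\le n\mathcal E(f).\qquad∎$$

The next lemma reduces all covered schemes to $\mathcal E$. Its telescoping of projections is a familiar argument (see, e.g., Gaitonde and Mossel 2024).

*Lemma 3.* For a covered scheme, let $\mathcal D(f)=\|f\|^2-\|\mathbf Ff\|^2$.

(a) $\mathcal E(f)\le C\mathcal D(f)$ for all $f\in L^2(\pi)$.

(b) There is $c_0>0$ with the following property. If $0\le f\le1$, $\pi(f>0)\le1/4$, and $t\mathcal E(f)\le c_0\|f\|^2$, then $\alpha(t)\ge\|f\|^2/4$.

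*Proof:* We first prove (a) together with
$$\langle f,g-\mathbf Fg\rangle\le C\{\mathcal E(f)\mathcal D(g)\}^{1/2}. \tag{A.4}$$
For DA, $\mathbf F$ is self-adjoint, $0\le\mathbf F\le I$, and $\mathcal E(f)=\langle f,(I-\mathbf F)f\rangle$. So $\mathcal E\le\mathcal D$, and (A.4) follows from the Cauchy–Schwarz inequality.

For a grouped update, $\mathbf F=P_1\cdots P_d$ with $P_l=E(\cdot\mid Z_{B_l^c})$. Put $g_d=g$ and $g_{l-1}=P_lg_l$. Then $\sum_l\|g_l-g_{l-1}\|^2=\mathcal D(g)$, and
$$\|g-P_lg\|^2\le\|g-g_{l-1}\|^2\le d\,\mathcal D(g).$$
The cases are independent given $\theta$, so (F3) gives
$$\mathcal E(g)\le\sum_iE\operatorname{var}(g\mid\theta,Z_{[-i]})\le n\max_l\|g-P_lg\|^2\le nd\,\mathcal D(g).$$
Also $\langle f,g-\mathbf Fg\rangle=\sum_l\langle f-P_lf,\,g_l-g_{l-1}\rangle$. Lemma 2 gives $\|f-P_lf\|^2\le C\mathcal E(f)$, and (A.4) follows.

Now sum (A.4) over $g=\mathbf F^jf$, $0\le j<t$. The terms $\mathcal D(\mathbf F^jf)$ add up to at most $\|f\|^2$, so
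$$\langle f,f-\mathbf F^tf\rangle\le C\{t\mathcal E(f)\}^{1/2}\|f\|.$$
For small $c_0$ this gives $\langle f,\mathbf F^tf\rangle\ge\|f\|^2/2$. Finally, $(Ef)^2\le\pi(f>0)\|f\|^2\le\|f\|^2/4$. ∎

*Lemma 4.* Suppose that no case is complete. Let $J$ be covering, and put $N_J=\nu+|J|-1$. Then $N_J>p$, and the following hold.

(a) $\pi(Z_J)\asymp|S_J|^{-N_J/2}\prod_{i\notin J}|(S_J)_{O_i}|^{-1/2}$.

(b) For a bounded, locally Lipschitz function $f(Z_J)$, we have $\mathcal E(f)\le C\,E\Gamma_J(f)$, where
$$\Gamma_J(f)=\sum_{i\in J}\min\{w^TS_Jw:\ w\in\mathbb R^p\text{ agrees with }\nabla_{z_i}f\text{ on }M_i\}.$$

*Proof:* If there were only one minimal pattern, its variables would never be observed. So $|J|\ge2$ and $N_J>p$.

Let $Q$ be the posterior of $\theta$ based only on the completed cases in $J$. Under $Q$, the pair
$$\tilde K=S_J^{1/2}KS_J^{1/2},\qquad \tilde\mu=S_J^{-1/2}(\mu-\bar x_J)$$
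has a distribution free of $Z_J$, with $\tilde K\sim W_p(N_J,I)$. For $i\notin J$, let the matrix $E_i$ select the coordinates $O_i$, and put
$$R_i=\{(S_J)_{O_i}\}^{-1/2}E_iS_J^{1/2},\qquad \tilde y_i=R_iS_J^{-1/2}(x_i^*-\bar x_J).$$
The rows of $R_i$ are orthonormal, and $\tilde y_i$ is bounded by Lemma 2. With $\phi$ denoting the normal density,
$$\pi(Z_J,\theta)\propto|S_J|^{-N_J/2}\prod_{i\notin J}|(S_J)_{O_i}|^{-1/2}\;Q(\theta)\,\mathcal L,\qquad \mathcal L=\prod_{i\notin J}\phi(\tilde y_i;R_i\tilde\mu,R_i\tilde K^{-1}R_i^T).$$
Uniformly in $Z_J$, we have $\mathcal L\le(1+\|\tilde K\|)^{np/2}$, and $\mathcal L\ge c$ on $\{I\preceq\tilde K\preceq2I,\ |\tilde\mu|\le1\}$. Hence $E_Q\mathcal L\asymp1$. This proves (a) and shows that
$$\pi(\theta\mid Z_J)\le C(1+\|\tilde K\|)^{np/2}Q(\theta). \tag{A.5}$$

Given $\theta$, the missing values of case $i$ are normal with covariance $(K_M)^{-1}$, where $M=M_i$. By (F4), under $Q$,
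$$v^T(K_M)^{-1}v\sim v^T\{(S_J^{-1})_M\}^{-1}v\big/\chi^2_{N_J-|M|+1}.$$
The numerator equals $\min\{w^TS_Jw:w_M=v\}$. The degrees of freedom exceed 2, because $|M|\le p-1$, so $1/\chi^2$ has a finite moment of some order above 1. All moments of $\|\tilde K\|$ are finite under $Q$. Hölder's inequality and (A.5) now give
$$E\{v^T(K_M)^{-1}v\mid Z_J\}\le C\min\{w^TS_Jw:w_M=v\}.$$
Applying (F2) given $\theta$ proves (b). ∎

Define
$$G(\beta)=\pi\{q(Z)\le\beta^{-2}\},\qquad D_\beta=\{Z:\ |\mathbf 1-Zw|\le\tfrac12\text{ for some }|w|\le1/\beta\}.$$
Both events say that the rows of $Z$ lie near a hyperplane at distance at least $\beta$ from the origin. The tolerance in $D_\beta$ is far wider. The next lemma, which is the key to Theorem 1, shows that the wider tolerance adds little mass.

*Lemma 5.* If no case is complete, there is $C_0\ge2$ such that, for all $\beta\ge1$,
$$\pi(D_\beta)\le C\,G(\beta/C_0)\qquad\text{and}\qquad G(\beta)\ge c\beta^{-Np}.$$

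*Proof:* Here $p\ge2$, so $\nu>1$ and $N>n$. Let $m(dZ)=|I+Z^TZ|^{-N/2}dZ$. By (A.2), $\pi(dZ)\asymp q(Z)^{-N/2}m(dZ)$.

For $s\in\mathcal B=[\frac12,3]^n$, let $Z^s$ have rows $z_i/s_i$. This rescaling preserves the zeros of $Z$. Uniformly in $s\in\mathcal B$, in $Z$, and in functions $g\ge0$,
$$\int g(Z^s)\,m(dZ)\asymp\int g\,dm,\qquad q(Z^s)\asymp\|s\|_Z^2, \tag{A.6}$$
where $\|s\|_Z^2=s^T(I+ZZ^T)^{-1}s=\min_w\{|w|^2+|s-Zw|^2\}$. Choose $C_0\ge2$ so that $q(Z^s)\le C_0^2\|s\|_Z^2/4$. Put
$$g_1=q^{-N/2}1\{Z\in D_\beta,\ q>\beta^{-2}\},\qquad g_2=q^{-N/2}1\{q\le C_0^2\beta^{-2}\}.$$
We claim that, for every $Z$,
$$\int_{[1,2]^n}g_1(Z^s)\,ds\le C\int_{\mathcal B}g_2(Z^s)\,ds. \tag{A.7}$$

If the left side is nonzero, then $Z^s\in D_\beta$ for some $s\in[1,2]^n$. For the corresponding $w$, the point $s^*=Zw$ lies in $\mathcal B$ and has $\|s^*\|_Z\le1/\beta$. Let $v(u)$ be the volume of $\{s\in\mathcal B:\|s\|_Z\le u/\beta\}$. For $u\ge1$, the contraction $s\mapsto s^*+(s-s^*)/u$ maps this set into the set for $u=2$. Therefore $v(u)\le u^nv(2)$.

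Since $g_1(Z^s)\le C\max(\|s\|_Z,1/\beta)^{-N}$ and $N>n$, the left side of (A.7) is at most
$$C\beta^N\sum_{j\ge0}2^{-jN}v(2^{j+1})\le C\beta^Nv(2).$$
On the other hand, $g_2(Z^s)\ge(\beta/C_0)^N$ whenever $s\in\mathcal B$ and $\|s\|_Z\le2/\beta$. This proves (A.7). Integrating it against $m$ and using (A.6) gives $\pi(D_\beta)\le G(\beta)+CG(\beta/C_0)$, which implies the first assertion.

For the second, let $Z_0$ have a single entry 1 in each row, at a missing position, and zeros elsewhere. Such a matrix exists because no case is complete. Put $b=\sqrt{2p}\,\beta$ and $w=\mathbf 1/b\in\mathbb R^p$. On the Euclidean unit ball about $bZ_0$, we have $q\le2|w|^2=\beta^{-2}$ and $|S|\le C\beta^{2p}$. The bound now follows from (2). ∎

The last lemma uses the method of weak Poincaré inequalities (Röckner and Wang 2001; Andrieu, Lee, Power, and Wang 2022).

*Lemma 6.* Let $\tau(s)=s^{-b}(\log s)^h$, with $b>0$ and $h\ge0$. If $\pi\{q(Z)<1/s\}\le C\tau(s)$ for $s\ge2$, then every covered scheme has $\alpha(t)\le C\tau(t)$ for $t\ge2$.

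*Proof:* Let $\gamma=\gamma(\Sigma)$ be the largest number with $\Sigma/n\succeq\gamma\operatorname{cov}(\mu\mid\Sigma)$. By (A.3) and (F1), for $|f|\le1$ and $s\ge2$,
$$\operatorname{var}f\le C\{s\mathcal E(f)+\pi(\gamma<1/s)\}. \tag{A.8}$$

We next bound the last term. There is a vector $v=v(\Sigma)$ with $v^T\Sigma v=1$ and $\operatorname{var}(v^T\mu\mid\Sigma)=1/(n\gamma)$, and it satisfies $\mu^TK\mu\ge(v^T\mu)^2$. The absolute value of a normal variable exceeds half its standard deviation with probability above $1/2$. Hence
$$\pi(\gamma<1/s)\le2\pi\{\mu^TK\mu>s/(4n)\}.$$

For $J=\{1,\dots,n\}$, the minimum in (A.1) is attained at $u=\bar z^Tw$, so $w^TSw\ge c(\bar z^Tw)^2q$. Since $\bar y$ is fixed and $q\le n$, it follows that $\bar x^TS^{-1}\bar x\le C/q$. By (2) and (F4),
$$\mu^TK\mu\le2\bar x^TK\bar x+2(\mu-\bar x)^TK(\mu-\bar x)\le C(\xi_1+\xi_2)/q,$$
where $\xi_1\sim\chi_N^2$ and $\xi_2\sim\chi_p^2$ are each independent of $Z$. The hypothesis implies $\pi(q<u/s)\le Cu^b\tau(s)$ for all $u\ge1$. Averaging over $\xi_1$ and $\xi_2$ gives $\pi(\gamma<1/s)\le C\tau(s)$.

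Let $v_t=\operatorname{var}(\mathbf F^tf)$, so that $v_t-v_{t+1}=\mathcal D(\mathbf F^tf)$. Lemma 3(a) and (A.8) give
$$v_t\le C_1\{s(v_t-v_{t+1})+\tau(s)\}.$$
As long as $v_t>2C_1\tau(s)$, each step multiplies $v_t$ by at most $1-1/(2C_1s)$. Use this for $s=2,4,8,\dots$ in turn. Since $\tau(s)/\tau(2s)$ is bounded, the level $2C_1\tau(2^j)$ is reached within $C2^j$ steps. Thus $v_t\le C\tau(t)$.

The adjoint $\mathbf F^*$ is the operator of DA or of the same groups in reverse order, so it obeys the same bound. Split $t=t_1+t_2$ as evenly as possible. The covariance defining $\alpha(t)$ equals $\operatorname{cov}\{(\mathbf F^*)^{t_1}g,\mathbf F^{t_2}f\}$, and the Cauchy–Schwarz inequality completes the proof. ∎

### Proof of Theorem 1

*Upper bound.* The posterior remains proper when $\nu$ is replaced by $\nu-2a>p-1$, so $E|S|^a<\infty$. By (A.1) and the injectivity of the contrasts, $|S|\ge c(1+\|Z\|^2)$. Also $q\ge n/(1+\|Z\|^2)$. Markov's inequality gives $\pi(q<1/s)\le Cs^{-a}$, and Lemma 6 applies.

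*Lower bound.* Let $L$ be a large integer. By Lemma 5, the product of the ratios $G(\beta/C_0)/G(\beta)$ over $\beta=C_0^j$, $L<j\le2L$, is at most $1/G(C_0^{2L})\le e^{CL}$. One of these $L$ ratios is therefore at most $e^C$. For the corresponding $\beta$,
$$\beta\ge2^L,\qquad G(\beta)\ge e^{-CL},\qquad \pi(D_\beta)\le CG(\beta).$$

Define the Lipschitz function $\eta>0$ by
$$\eta(Z)^2=\beta^{-2}+\min_{|w|\le1/\beta}|\mathbf 1-Zw|^2.$$
At a point of differentiability, let $w$ be a minimizer and let $r=\mathbf 1-Zw$. Then $\nabla_{z_i}\log\eta$ agrees with $-r_iw/\eta^2$ on $M_i$. By (A.1), $w^TSw\le C(|w|^2+|r|^2)\le C\eta^2$. Taking $J$ to be the set of all cases, we obtain
$$\Gamma_J(\log\eta)\le|r|^2\,w^TSw/\eta^4\le C.$$

Let $f=1$ where $\eta\le2/\beta$, let $f=0$ where $\eta\ge1/2$, and let $f$ be linear in $\log\eta$ in between. Then $f=1$ on $\{q\le\beta^{-2}\}$, so $\|f\|^2\ge G(\beta)$. Also $\{f>0\}\subseteq D_\beta$. Lemma 4(b) gives
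$$\mathcal E(f)\le\frac{C\pi(D_\beta)}{\log^2(\beta/4)}\le\frac{C\|f\|^2}{L^2}.$$
Since $D_\beta\subseteq\{\|Z\|\ge\beta/2\}$, we have $\pi(f>0)\le1/4$ for large $L$. Take $L=\lceil C_2\sqrt t\,\rceil$ with $C_2$ large. Lemma 3(b) then gives $\alpha(t)\ge G(\beta)/4\ge\exp(-C\sqrt t)$. The remaining assertions follow from Section 2.2. ∎

### Proof of Theorem 2

Number the cases so that case $l$ has pattern $A_l$, and take $J=\{1,\dots,k\}$. A nonempty set $T\subseteq A_l$ is observed by exactly $k-1$ cases of $J$. Hence $\kappa_l\ge N_J-|A_l|>0$ and $\kappa\ge(k-1)N_J-p>0$.

*The density of $Z_J$.* Put $a_l=(1+|z_l|^2)^{1/2}$ and $a_*=\min_la_l$. The rows of $Z_J$ have disjoint supports, so
$$q_J:=q(Z_J)=\sum_la_l^{-2}\asymp a_*^{-2},\qquad |S_J|\asymp a_*^{-2}\prod_la_l^2.$$
For $i\notin J$, the columns $O_i$ of $Z_J$ form a matrix with orthogonal rows. One row vanishes, because $M_i$ contains some $A_l$. The value of $q$ for this matrix therefore lies in $[1,k]$. By (A.2) and Lemma 4(a),
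$$\pi(Z_J)\asymp a_*^{N_J}\prod_{l=1}^kg_l(z_l),\qquad g_l(z)=(1+|z|^2)^{-N_J/2}\prod_{i\notin J}(1+|z_{O_i\cap A_l}|^2)^{-1/2}. \tag{A.9}$$

*Its tail.* For $z\in\mathbb R^{A_l}$, let $u_j$ be the logarithm of 1 plus the absolute value of coordinate $j$. Fix the signs of the coordinates and the order of the $u_j$. Let $T_b$ index the $b$ largest $u_j$. Let $\delta_b\ge0$ be the gap between the $b$th and $(b+1)$th largest, the last gap being the smallest $u_j$ itself. Then
$$\sum_ju_j=\sum_b|T_b|\delta_b,\qquad \max_{j\in O\cap A_l}u_j=\sum_{b:\,T_b\cap O\ne\emptyset}\delta_b,$$
where an empty maximum is 0. Exactly $n(T_b)-(k-1)$ cases outside $J$ observe a variable of $T_b$. Including the Jacobian $\exp(\sum_ju_j)$, we get
$$g_l(z)\,dz\asymp\exp\Big\{-\sum_b\epsilon(T_b)\delta_b\Big\}\,d\delta,\qquad a_l\asymp\exp\Big(\sum_b\delta_b\Big).$$

A sum of independent exponential variables has a tail of order $u^{m-1}e^{-\lambda u}$, where $\lambda$ is the smallest rate and $m$ is its multiplicity. Every chain of nonempty subsets of $A_l$ occurs among the $T_b$ for some order. Summing over orders gives
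$$I_l(\beta):=\int_{a_l>\beta}g_l(z)\,dz\asymp\beta^{-\kappa_l}(\log\beta)^{h_l}\qquad(\beta\ge2).$$
By (A.9),
$$c\,\beta^{N_J}\prod_lI_l(\beta)\le\pi(a_*>\beta)\le C\sum_{j\ge0}(2^j\beta)^{N_J}\prod_lI_l(2^j\beta).$$
Because $\kappa>0$, both sides have order $\beta^{-\kappa}(\log\beta)^h$. Hence
$$\pi(q_J<1/s)\asymp\tau(s):=s^{-\kappa/2}(\log s)^h\qquad(s\ge2). \tag{A.10}$$

*Upper bound.* Deleting rows can only decrease $q$, so $q(Z)\ge q_J$. Lemma 6 and (A.10) give $\alpha(t)\le C\tau(t)$.

*Lower bound.* The minimizer defining $q_J$ is $w=\sum_lz_l/a_l^2$, and (A.1) gives $w^TS_Jw\le Cq_J$. On $A_l$, the gradient $\nabla_{z_l}q_J=-2z_l/a_l^4$ agrees with $-2a_l^{-2}w$. Consequently,
$$\Gamma_J(q_J)\le4\sum_la_l^{-4}\,w^TS_Jw\le Cq_J^3.$$
Let $f=\min\{1,(2-sq_J)_+\}$. For large $s$, Lemma 4(b) and (A.10) give
$$\mathcal E(f)\le Cs^{-1}\pi(q_J<2/s)\le Cs^{-1}\tau(s),\qquad \|f\|^2\ge c\,\tau(s),\qquad \pi(f>0)\le\tfrac14.$$
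Take $s=C_3t$ with $C_3$ large. Lemma 3(b) yields $\alpha(t)\ge c\,\tau(t)$. ∎

### Proof of Theorem 3

The operator of the sampler in Section 5 is self-adjoint and nonnegative, and $\langle f,(I-\mathbf F)f\rangle=E\operatorname{var}(f\mid\Sigma)$. So (A.3) gives $\|\mathbf F_0\|<1$.

If some case is complete, then $\operatorname{cov}(\mu\mid\Sigma)=H^{-1}\preceq\Sigma$. For any covered scheme, (A.3), (F1), and Lemma 3(a) then give $\operatorname{var}f\le C\mathcal D(f)$. Hence $\|\mathbf F_0\|<1$. ∎

*Comment.* For Murray's data with known mean, Lemma 1 applies directly. Take $U$ to be the matrix of the eight incomplete cases, with $\Phi=4I$ and $N=12$. The proof of Lemma 3(a) uses only the independence of the cases given the parameter. It follows that both chains in Liu (1994, sec. 3.1) have $\|\mathbf F_0\|<1$.

## REFERENCES

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2022), "Comparison of Markov Chains via Weak Poincaré Inequalities With Application to Pseudo-Marginal MCMC," *The Annals of Statistics*, 50, 3592–3618.

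Bakry, D., Barthe, F., Cattiaux, P., and Guillin, A. (2008), "A Simple Proof of the Poincaré Inequality for a Large Class of Probability Measures," *Electronic Communications in Probability*, 13, 60–66.

Chib, S., and Carlin, B. P. (1999), "On MCMC Sampling in Hierarchical Longitudinal Models," *Statistics and Computing*, 9, 17–26.

Gaitonde, J., and Mossel, E. (2024), "Comparison Theorems for the Mixing Times of Systematic and Random Scan Dynamics," arXiv:2410.11136.

Holley, R., and Stroock, D. (1987), "Logarithmic Sobolev Inequalities and Stochastic Ising Models," *Journal of Statistical Physics*, 46, 1159–1194.

Jarner, S. F., and Tweedie, R. L. (2003), "Necessary Conditions for Geometric and Polynomial Ergodicity of Random-Walk-Type Markov Chains," *Bernoulli*, 9, 559–578.

Kolmogorov, A. N., and Rozanov, Yu. A. (1960), "On Strong Mixing Conditions for Stationary Gaussian Processes," *Theory of Probability and Its Applications*, 5, 204–208.

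Li, H., Qin, Q., and Jones, G. L. (2024), "Convergence Analysis of Data Augmentation Algorithms for Bayesian Robust Multivariate Linear Regression With Incomplete Data," *Journal of Multivariate Analysis*, 202; arXiv:2212.01712.

Liu, C., and Rubin, D. B. (1994), "The ECME Algorithm: A Simple Extension of EM and ECM With Faster Monotone Convergence," *Biometrika*, 81, 633–648.

Liu, J. S. (1994), "The Collapsed Gibbs Sampler in Bayesian Computations With Applications to a Gene Regulation Problem," *Journal of the American Statistical Association*, 89, 958–966.

Mak, X., and Hobert, J. P. (2026), "Extensions of the Solidarity Principle of the Spectral Gap for Gibbs Samplers to Their Blocked and Collapsed Variants," arXiv:2601.06745.

Murray, G. D. (1977), Comment on "Maximum Likelihood From Incomplete Data via the EM Algorithm," *Journal of the Royal Statistical Society*, Ser. B, 39, 27–28.

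Nummelin, E., and Tuominen, P. (1982), "Geometric Ergodicity of Harris Recurrent Markov Chains With Applications to Renewal Theory," *Stochastic Processes and Their Applications*, 12, 187–202.

Papaspiliopoulos, O., and Roberts, G. O. (2008), "Stability of the Gibbs Sampler for Bayesian Hierarchical Models," *The Annals of Statistics*, 36, 95–117.

Raghunathan, T. E., and Grizzle, J. E. (1995), "A Split Questionnaire Survey Design," *Journal of the American Statistical Association*, 90, 54–63.

Röckner, M., and Wang, F.-Y. (2001), "Weak Poincaré Inequalities and $L^2$-Convergence Rates of Markov Semigroups," *Journal of Functional Analysis*, 185, 564–603.

Rubin, D. B. (1986), "Statistical Matching Using File Concatenation With Adjusted Weights and Multiple Imputations," *Journal of Business & Economic Statistics*, 4, 87–94.

Schafer, J. L. (1997), *Analysis of Incomplete Multivariate Data*, London: Chapman & Hall.

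Taghvaei, A., and Mehta, P. G. (2022), "On the Lyapunov Foster Criterion and Poincaré Inequality for Reversible Markov Chains," *IEEE Transactions on Automatic Control*, 67, 2605–2609.

Tanner, M. A., and Wong, W. H. (1987), "The Calculation of Posterior Distributions by Data Augmentation" (with discussion), *Journal of the American Statistical Association*, 82, 528–550.
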